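# How much distrust pays: sharp recovery thresholds and community sizes for robust StQPs with Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the global maximizers of a Robust Standard Quadratic Optimization Problem (RStQP) find a community of $k=\lfloor n^\alpha\rfloor$ vertices, $0<\alpha<1$, planted among $n$ vertices with independent Gaussian similarities. For the Frobenius ball as uncertainty set, we obtain the exact-recovery phase diagram in the signal strength and the radius, apart from its boundary. With a radius tuned to $n$ and $k$, the ball attains the information-theoretic threshold if and only if $\alpha\ge(3-\sqrt5)/2$. For smaller $\alpha$, this threshold is missed by every data-independent, permutation-invariant uncertainty set under which the RStQP reduces to a nominal problem. In contrast, a tuned budget on the total absolute perturbation attains it for every $\alpha$. We also show that on pure noise from the Gaussian orthogonal ensemble, a ball of radius $\rho$ with $\sqrt{\log n}\ll\rho\ll\sqrt n$ yields, with high probability, an optimal community with between $\rho^2/5$ and $(1+o(1))\rho^2/4$ members.

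## 1 Introduction

A robust optimization model requires the choice of an uncertainty set. Its shape is usually chosen for tractability and its size by experiment. If the model serves to extract structure from noisy data, however, one also wants to know which choices lead to the correct answer.

We study this question for the *Robust Standard Quadratic Optimization Problem (RStQP)* of Bomze, Kahr and Leitner [8],
$$\max_{x\in\Delta^n}\ \min_{U\in\mathcal U}\ x^\top(Q+U)x,\qquad \Delta^n=\{x\in\mathbb R^n_+:e^\top x=1\}.$$
Here $Q$ contains pairwise similarities, and the support $\sigma(x)$ of a maximizer is read as a community, or robust dominant set (cf. [19]). It is shown in [8] that for many sets $\mathcal U$ the RStQP reduces to a nominal problem (StQP). In particular, the *Frobenius ball* $\{U=U^\top:\|U\|_F\le\rho\}$ gives
$$\max_{x\in\Delta^n}\ x^\top Qx-\rho\|x\|^2. \tag{1}$$
The experiments in [8] indicate that communities grow with $\rho$, and budgeted uncertainty (cf. [4]) is proposed there for future work. We consider the *budget set* $\{U=U^\top:\sum_{i,j}|u_{ij}|\le\Gamma\}$, without bounds on individual entries. The adversary then spends the whole budget on a largest entry of $xx^\top$, which gives
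$$\max_{x\in\Delta^n}\ x^\top Qx-\Gamma\|x\|_\infty^2. \tag{2}$$
We compare (1) and (2) on the standard model of one hidden community.

**Definition 1. (Planted community).** Fix $\alpha\in(0,1)$ and $\theta>0$, and put
$$k=\lfloor n^\alpha\rfloor,\qquad \beta=1-\alpha,\qquad \ell=\sqrt{2\log n},\qquad \mu=\theta\ell/\sqrt k .$$
Let $C$ be a uniformly random $k$-subset of $[1:n]$. Given $C$, the entries $q_{ij}=q_{ji}$, $i<j$, are independent, with law $N(\mu,1)$ if $i,j\in C$ and $N(0,1)$ otherwise. The diagonal entries equal a common deterministic number of size $O(\log n)$, for instance zero.

**Remark 1.** Adding a multiple of the all-ones matrix $E$ does not change the maximizers. So the model includes complete graphs with zero diagonal whose edge weights are all positive with high probability.

The statistical limits of this model are known. Put
$$\theta_{\rm app}=\sqrt{2\beta},\qquad \theta_{\rm ex}=\max\{\sqrt{2\beta},\,1+\sqrt\alpha\}.$$
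Hajek, Wu and Xu [17] proved that some estimator equals $C$ with probability tending to one if $\theta>\theta_{\rm ex}$, and that none does if $\theta<\theta_{\rm ex}$. The same holds with $\theta_{\rm app}$ if $o(k)$ errors are allowed. See [10] for rectangular submatrices. These limits are attained by searching over vertex sets of prescribed size. An RStQP searches over all weightings of all vertex sets, and we will see that this makes a difference.

Nominal random StQPs have very sparse solutions [12, 13, 14]. For $\rho$ of order $\sqrt n$, problem (1) on pure noise is the random replicator model [15]. In the related Lotka–Volterra model, Biroli, Bunin and Cammarota [5] predicted by the replica method that the support size is, in our notation, about $\rho^2/4$ when $\rho\le\sqrt{2n}$. Rigorous work on that model treats the concave case [2] and the free energy [16]. Community detection leads to radii $1\ll\rho\ll\sqrt n$, which lie between these two lines of research. Distributionally robust StQPs are studied in [7]. We know of no earlier recovery threshold for an RStQP.

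**Contribution and outline.** Section 2 bounds the objective value that noise alone can produce. Under ball uncertainty, the best value is asymptotically attained by a star: one heavy vertex with many light neighbors. Sections 3 to 5 derive the following thresholds for $\theta$, with the size of the uncertainty set chosen optimally.

| | approximate recovery | exact recovery |
|---|---|---|
| best estimator [17] | $\theta_{\rm app}$ | $\theta_{\rm ex}$ |
| Frobenius ball | $\sqrt2\,\theta_{\rm app}$ | $1+\max\{\sqrt\alpha,\,1-\alpha\}$ |
| budget set | $\theta_{\rm app}$ | $\theta_{\rm ex}$ |

The first entry for the ball refers to radii of order $\sqrt{k\log n}$. The second is optimal over all radii, and indeed over all data-independent, permutation-invariant uncertainty sets under which the RStQP reduces to an StQP. Section 6 shows that on pure Gaussian noise the optimal community has order $\rho^2$ members for $\sqrt{\log n}\ll\rho\ll\sqrt n$. All results concern global maximizers; we do not claim that these can be computed efficiently.

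### 1.1 Further notation and terminology; scaling

We write $e_S$ for the indicator vector of $S$, and $d_S$, $A_S$ for subvectors and principal submatrices. "With high probability" (w.h.p.) means with probability tending to one. Asymptotic estimates of random quantities are understood to hold w.h.p. By symmetry we may fix $C$.

A *GOE matrix* $G$ is symmetric with independent entries $g_{ij}\sim N(0,1)$ for $i<j$ and $g_{ii}\sim N(0,2)$. A function of $G$ that is $c$-Lipschitz in the Frobenius norm is sub-Gaussian about its mean with variance parameter $2c^2$. If $G$ has order $K$, then $\operatorname{Tr}f(G)$ is $\sqrt K\operatorname{Lip}(f)$-Lipschitz.

Write $Q=\mu e_Ce_C^\top+H$. Then $H$ differs from a GOE matrix $G$ by a diagonal matrix of norm $O(\log n)$. The off-diagonal row sums of $H_C$ are jointly distributed as $\sqrt{k-2}\,Z_i+Z_0$, with independent standard normal $Z_i$. Hence
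$$\max_{i\in C}\ \pm(He_C)_i=(\sqrt\alpha+o(1))\,\ell\sqrt k\qquad\text{for either sign}. \tag{3}$$
If $x$ is supported on $C$ and determined by $H_C$, then the $(Qx)_j$, $j\notin C$, are conditionally independent with law $N(0,\|x\|^2)$. So
$$\max_{j\notin C}(Qx)_j=(1+o(1))\,\ell\,\|x\|. \tag{4}$$

We parametrize the sizes of the uncertainty sets by
$$\rho=R_n\,\ell\sqrt k,\qquad \Gamma=R_n\,\ell\,k^{3/2},\qquad R_n\to R,$$
where $0<R<\infty$ unless stated otherwise. Put $x^0=e_C/k$, and for $x\in\Delta^n$ put
$$p=e_C^\top x,\qquad \nu=\sqrt k\,\|x\|,\qquad w=k\|x\|_\infty,\qquad N(x)=\frac{\sqrt k}{\ell}\,x^\top Hx.$$
Note that $p\le\nu$, $p\le w$ and $\nu^2\le w$. After multiplication by $\sqrt k/\ell$, both objectives take the form
$$F(x)=\theta p^2+N(x)-R_n\,\omega^2,$$
with $\omega=\nu$ in (1) and $\omega=w$ in (2). In both cases $F(x^0)=\theta-R+o(1)$.

## 2 What noise can achieve

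### 2.1 A uniform upper bound

The first lemma is a Gaussian comparison of the kind used for nonnegative principal components in [18].

**Lemma 1.** *Let $G$ be a GOE matrix of order $n$, let $1\le k\le n$ be real, and let $C$ be a fixed, possibly empty, set with $|C|\le k$. Put $t=\sqrt{2\log(n/k)}$. With probability at least $1-e^{-k/4}$,*
$$d^\top Gd\le 2t\,\|d\|\,\|d_{C^c}\|_1+5\sqrt k\,\|d\|^2\qquad\text{for all }d\in\mathbb R^n .$$

*Proof.* Let $Y=\max_{\|z\|=1}(z^\top Gz-2t\|z_{C^c}\|_1)$. For unit vectors $z,z'$,
$$\mathbb E(z^\top Gz-z'^\top Gz')^2=4\big(1-(z^\top z')^2\big)\le4\|z-z'\|^2 .$$
Let $g$ be a standard normal vector. The Sudakov–Fernique inequality for processes with equal means [1] gives
$$\mathbb EY\le 2\,\mathbb E\max_{\|z\|=1}\big(g^\top z-t\|z_{C^c}\|_1\big)\le 2\,\mathbb E\|g_C\|+2\,\mathbb E\|(|g|-t)_+\|\le4\sqrt k,$$
because $\mathbb E(|g_i|-t)_+^2\le e^{-t^2/2}=k/n$. As $Y$ is 1-Lipschitz in $G$, we have $\mathbb P(Y>5\sqrt k)\le e^{-k/4}$. The claim follows by homogeneity. □

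In the planted model, Lemma 1 holds for $\pm H$ with $6$ in place of $5$. In particular $\|H_C\|\le6\sqrt k$, and uniformly on $\Delta^n$,
$$N(x)\le(2\sqrt\beta+o(1))\,\nu(1-p)+6\nu^2/\ell. \tag{5}$$

### 2.2 Stars attain the bound

Near-optimizers of the following shape also occur in the $\ell_p$-Gaussian-Grothendieck problem [11].

**Lemma 2. (Stars).** *Let $G$ be a GOE matrix of order $n$. Let $K\to\infty$ be integers with $K=o(n)$, and let $0<s=o(1)$. There is a random $x\in\Delta^n$ with $s^2\le\|x\|^2\le s^2+1/K$ and*
$$x^\top Gx\ge(2-o(1))\,s\sqrt{2\log(n/K)}-O_{\mathbb P}(s^2+1/K).$$

*Proof.* Let $T$ index the $K$ largest among $g_{12},\dots,g_{1n}$. W.h.p. each of them is at least $(1-o(1))\sqrt{2\log(n/K)}$. Take $x=se_{\{1\}}+(1-s)e_T/K$. The cross terms in $x^\top Gx$ give the main term. The remaining terms are $s^2g_{11}$ and $(1-s)^2e_T^\top Ge_T/K^2$. Since $T$ depends only on the first row, $e_T^\top Ge_T\sim N(0,2K^2)$. □

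In the planted model, take $K=\lceil k\log n\rceil$ and $s=h/\sqrt k$. For every fixed $h>0$ we obtain $x\in\Delta^n$ with
$$h\le\nu\le h+o(1),\qquad N(x)\ge2\sqrt\beta\,h-o(1). \tag{6}$$

### 2.3 Bounded weights exclude stars

**Lemma 3.** *Fix $M>1$. In the planted model, uniformly over $x\in\Delta^n$ with $1/M\le w\le M$,*
$$N(x)\le(1-p)\sqrt{2\beta w(1+p)}+o(1).$$

*Proof.* Consider sets $S$ with $a=|S\cap C|$ and $b=|S\setminus C|\le2Mk$. The variable
$$e_S^\top Ge_S-e_{S\cap C}^\top Ge_{S\cap C}$$
is centered Gaussian with variance $2b(2a+b)$. For given $b$ there are at most $2^k\binom nb\le\exp(\beta b\log n+O(k))$ such sets. Moreover, $e_{S\cap C}^\top Ge_{S\cap C}\le5k^{3/2}$ by Lemma 1. A union bound therefore shows that, w.h.p., all these sets satisfy
$$e_S^\top Ge_S\le \ell\,b\sqrt{2\beta(2a+b)}+O(k^{3/2}). \tag{7}$$

Fix $G$ satisfying (7) and $\max|g_{ij}|\le\log n$. Given $x$, put $K=k/w$. Draw $S$ by including each $i$ independently with probability $Kx_i\le1$. Then
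$$\mathbb E_S\,e_S^\top Ge_S=K^2x^\top Gx+O(k\log n).$$
By Chernoff's inequality, $|a-Kp|$ and $|b-K(1-p)|$ are at most $k^{2/3}$, except with probability $\exp(-\Omega(k^{1/3}))$. The exceptional event contributes $o(1)$ to the expectation. Hence (7) yields
$$K^2x^\top Gx\le \ell K^{3/2}\big[(1-p)\sqrt{2\beta(1+p)}+o(1)\big].$$
Multiply by $\sqrt k/(\ell K^2)$. Replacing $G$ by $H$ changes the result by $o(1)$. □

## 3 Approximate recovery

The two uncertainty sets can be treated together. Put $\gamma=\sqrt{\beta/8}$, and define $\psi$ and $V=\max_{h\ge0}(\psi(h)-Rh^2)$ by
$$\begin{aligned}
&\text{ball:}&&\psi(h)=2\sqrt\beta\,h,&&V=\beta/R,\\
&\text{budget:}&&\psi(h)=\sqrt{2\beta h},&&V=3\gamma\,(\gamma/R)^{1/3}.
\end{aligned}$$
In both cases $\psi$ is increasing and $\psi(1/2)=\sqrt\beta$.

**Proposition 4. (Localization).** *Consider (1) or (2). If $\theta-R>\max\{\sqrt\beta,V\}$, then w.h.p. every maximizer $x$ satisfies*
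$$p=1-o(1),\qquad \omega=1+o(1),\qquad \sqrt k\,\|x-x^0\|+\|x-x^0\|_1=o(1).$$

*Proof.* By (5),
$$F(x)\le\theta\min\{1,\omega^2\}+3\nu+6\nu^2/\ell-R_n\omega^2. \tag{8}$$
A maximizer has $F(x)\ge\theta-R-o(1)$, and $\theta-R>0$. Since $\nu=\omega$ or $\nu^2\le\omega$, it follows that $1/M\le\omega\le M$ for a constant $M$. In this range, (5) and Lemma 3 give $F(x)\le J(p,\omega)+o(1)$, where
$$J(p,\omega)=\theta p^2+(1-p^2)\,\psi\Big(\frac{\omega}{1+p}\Big)-R\omega^2 .$$

Let $p<1$. As $\omega\ge p$, we can write $\omega^2=p^2+(1-p^2)h^2$ with $h\ge0$. With $z=p/(1+p)\in[0,\frac12]$, convexity in $z$ gives
$$\Big(\frac{\omega}{1+p}\Big)^2=z^2+(1-2z)h^2\le\max\{h^2,\tfrac14\}.$$
Consequently
$$\begin{aligned}
J(p,\omega)&=(\theta-R)p^2+(1-p^2)\Big[\psi\Big(\frac\omega{1+p}\Big)-Rh^2\Big]\\
&\le(\theta-R)p^2+(1-p^2)\max\{V,\sqrt\beta\}<\theta-R .
\end{aligned}$$
Also $J(1,\omega)=\theta-R\omega^2$. So $(1,1)$ is the unique maximizer of the continuous function $J$ on the compact set $\{0\le p\le\min(1,\omega),\ \omega\le M\}$. This proves the first two claims.

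They imply $\nu\to1$. The last claim follows from $k\|x-x^0\|^2=\nu^2-2p+1$ and $\|x-x^0\|_1\le1-p+\sqrt k\|x-x^0\|$. □

**Theorem 5. (The ball loses a factor two in $\theta^2$).** *In the planted model the following hold w.h.p.*

*(a) If $\theta<2\sqrt\beta$, then for any $R\in(0,\infty)$ every maximizer of (1) has weight $o(1)$ on $C$.*

*(b) If $\theta>2\sqrt\beta$ and $R=\sqrt\beta$, then every maximizer of (1) satisfies $\|x-x^0\|_1=o(1)$.*

*(c) If $\theta>\sqrt{2\beta}$ and $R=\gamma$, then every maximizer of (2) satisfies $\|x-x^0\|_1=o(1)$.*

*Proof.* Parts (b) and (c) follow from Proposition 4, since $4\gamma=\sqrt{2\beta}$ and $3\gamma>\sqrt\beta$.

For (a), the star (6) with $h=\sqrt\beta/R$ shows that $\max F\ge\beta/R-o(1)$. So $\nu$ is bounded at a maximizer, by (8). Using (5) and $\nu\ge p$, we get
$$F(x)\le\big(2\sqrt\beta\,\nu-R\nu^2\big)+\theta p^2-2\sqrt\beta\,\nu p+o(1)\le\beta/R-(2\sqrt\beta-\theta)p^2+o(1).$$
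Hence $p=o(1)$. □

In cases (b) and (c), the $k$ largest coordinates of $x$ identify $C$ up to $o(k)$ errors.

## 4 Exact recovery under ellipsoidal uncertainty

We now ask that the support itself equal $C$, with no rounding step.

### 4.1 Keeping all members

On the affine hull of the face $\{x\in\Delta^n:\sigma(x)\subseteq C\}$, the objective of (1) equals $\mu+x_C^\top(H_C-\rho I)x_C$. It is strictly concave, because $\|H_C\|/\rho=O(1/\ell)$. Its maximizer $\hat x$ on this affine space is given by
$$\hat x_C=\xi/(e^\top\xi),\qquad \xi=(I-H_C/\rho)^{-1}e .$$
Since $\|\xi-e\|=O(\sqrt k/\ell)$, we have
$$\sqrt k\,\|\hat x-x^0\|=o(1),\qquad F(\hat x)=\theta-R+o(1). \tag{9}$$
The next lemma is a symmetric version of the positivity threshold of Bizeul and Najim [6].

**Lemma 6.** *If $R>\sqrt\alpha$, then w.h.p. all entries of $\hat x_C$ are positive. If $0<R<\sqrt\alpha$, then w.h.p. some entry is negative.*

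*Proof.* Let $h_i$ be column $i$ of $H_C$ without its diagonal entry, and let $\xi^{(i)}=(I-H_{C\setminus\{i\}}/\rho)^{-1}e$. Eliminating the other coordinates gives
$$s_i\,\xi_i=1+h_i^\top\xi^{(i)}/\rho,$$
where $s_i>0$ is a Schur complement of the positive definite matrix $I-H_C/\rho$.

The vector $\xi^{(i)}$ is independent of $h_i$, and $\|\xi^{(i)}-e\|=O(\sqrt k/\ell)$ whenever $\|H_{C\setminus\{i\}}\|\le6\sqrt k$. A Gaussian tail bound and a union bound give $\max_i|h_i^\top(\xi^{(i)}-e)|=O(\sqrt k)=o(\rho)$. By (3),
$$\min_i s_i\xi_i=1-\sqrt\alpha/R+o(1).\qquad\square$$

### 4.2 The phase diagram

For later use, part (b) below allows arbitrary real $\rho$ in (1).

**Theorem 7. (Phase diagram of the ball).** *Consider (1) in the planted model, with $\rho=R_n\sqrt{2k\log n}$ and $R_n\to R\in[-\infty,\infty]$.*

*(a) If $R>\sqrt\alpha$ and $\theta>R+\max\{1,\beta/R\}$, then w.h.p. the maximizer is unique and has support $C$.*

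*(b) If $R<\sqrt\alpha$, or if $R>0$ and $\theta<R+\max\{1,\beta/R\}$, then w.h.p. no maximizer has support $C$.*

*Proof.* (a) By Lemma 6, $\hat x\in\Delta^n$ and $\sigma(\hat x)=C$. Let $\lambda$ be its objective value in (1). Then $((Q-\rho I)\hat x)_i=\lambda$ for $i\in C$.

Let $x$ be any maximizer, and put $d=x-\hat x$ and $m=1-p$. By Proposition 4 and (9), both $m$ and $\sqrt k\|d\|$ are $o(1)$. We have the identity
$$x^\top(Q-\rho I)x-\lambda=2\sum_{j\notin C}x_j\big((Q\hat x)_j-\lambda\big)+\mu m^2+d^\top Hd-\rho\|d\|^2 .$$
Apply (4) and (9) to the sum, and Lemma 1 to $d^\top Hd$. After scaling,
$$0\le F(x)-F(\hat x)\le-2m\,(\theta-R-1-o(1))-(R-o(1))\,k\|d\|^2 .$$
As $\theta-R>1$, this forces $d=0$.

(b) A maximizer $x$ with value $\lambda$ satisfies the first-order conditions
$$((Q-\rho I)x)_i\le\lambda\ \text{ for all }i,\quad\text{with equality on }\sigma(x). \tag{10}$$

*Case $R\le0$.* If $\sigma(x)=C$, averaging (10) over $C$ gives $\lambda=\mu+(He_C)^\top x/k-\rho/k$. By (3), $F(x)\le\theta+1-R_n$. Choose $h>1$ with $2\sqrt\beta\,h>\theta+2$. The star (6) has bounded $\nu\ge1$, so its value is at least $2\sqrt\beta\,h-R_n-o(1)$. Hence $x$ is not optimal.

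*Case $0<R<\sqrt\alpha$.* A maximizer with support $C$ would equal $\hat x$, which is infeasible by Lemma 6.

*Case $0<R\le\infty$ and $\theta-R<\max\{1,\beta/R\}$.* Let $\tilde x$ be the unique maximizer on the face of $C$. It is determined by $H_C$. Since $\nu\ge1$ on this face, (5) gives $F(\tilde x)\le\theta-R_n+o(1)$. If $\theta-R<1$, then by (4) the point $\tilde x$ violates (10) at some $j\notin C$. Otherwise $R$ is finite and $\theta-R<\beta/R$. Then the star (6) with $h=\sqrt\beta/R$ is better than $\tilde x$. □

**Remark 2.** Each condition in (a) excludes one kind of failure. The condition $R>\sqrt\alpha$ keeps the weakest member in, $\theta-R>1$ keeps the strongest outsider out, and $\theta-R>\beta/R$ makes the community better than the stars.

### 4.3 The price of remaining an StQP

Call $\mathcal U$ *invariant* if $P^\top\mathcal UP=\mathcal U$ for all permutation matrices $P$. This is natural when nothing is known about individual vertices. Call $\mathcal U$ *reducible* if there is a symmetric $L$ with $\min_{U\in\mathcal U}x^\top Ux=x^\top Lx$ on $\Delta^n$. The conic and ellipsoidal sets of [8, Section 3] are all reducible.

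**Theorem 8. (Best threshold of an invariant reducible set).** *In the planted model, put $\theta_{\rm StQP}=1+\max\{\sqrt\alpha,1-\alpha\}$.*

*(a) If $\theta>\theta_{\rm StQP}$, then for a Frobenius ball of suitable deterministic radius, w.h.p. the maximizer of the RStQP is unique and has support $C$.*

*(b) If $\theta<\theta_{\rm StQP}$, then for every deterministic sequence of invariant reducible sets, w.h.p. no maximizer of the RStQP has support $C$.*

*Moreover, $\theta_{\rm StQP}=\theta_{\rm ex}$ if $\alpha\ge(3-\sqrt5)/2$, and $\theta_{\rm StQP}>\theta_{\rm ex}$ otherwise.*

*Proof.* (a) Apply Theorem 7(a) with $R$ slightly above $\max\{\sqrt\alpha,\beta\}$.

(b) A quadratic form is determined by its values on $\Delta^n$. Invariance therefore gives $P^\top LP=L$ for all $P$, so $L=cE-\rho I$ with real $c$ and $\rho$. The RStQP thus has the same maximizers as (1).

By passing to subsequences we may assume $R_n\to R\in[-\infty,\infty]$. If $R<\sqrt\alpha$, Theorem 7(b) applies. If $R\ge\max\{\sqrt\alpha,\beta\}$, then $R+1\ge\theta_{\rm StQP}$. If $\sqrt\alpha\le R<\beta$, then $(1-R)(\beta-R)>0$ gives $R+\beta/R>1+\beta=\theta_{\rm StQP}$. So Theorem 7(b) applies in these cases too.

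Finally, $1+\beta>\sqrt{2\beta}$ always holds. Hence $\theta_{\rm StQP}\ge\theta_{\rm ex}$, with equality exactly if $\sqrt\alpha\ge1-\alpha$. This means $\alpha\ge(3-\sqrt5)/2$. □

**Remark 3.** The nominal StQP corresponds to $R=0$, so it fails for every fixed $\theta$. Robustification thus turns a method that does not recover $C$ into one that is statistically optimal for $\alpha\ge(3-\sqrt5)/2\approx0.382$.

## 5 Budgeted uncertainty closes the gap

**Theorem 9. (The budget set is statistically optimal).** *Consider (2) in the planted model, with $\Gamma=R\,k^{3/2}\sqrt{2\log n}$. If*
$$R>\sqrt\alpha\qquad\text{and}\qquad\theta>R+\max\{1,\,3\gamma(\gamma/R)^{1/3}\}, \tag{11}$$
*then w.h.p. $e_C/k$ is the unique maximizer. For every $\alpha\in(0,1)$ and $\theta>\theta_{\rm ex}$, condition (11) holds for $R$ slightly above $\max\{\sqrt\alpha,\gamma\}$.*

*Proof.* Let $x$ be a maximizer. By Proposition 4, $p\to1$ and $w\to1$. Put $d=x-wx^0$. Then $d\le0$ on $C$ and $d\ge0$ outside $C$, and
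$$a:=\|d_C\|_1=w-p=o(1),\qquad m:=\|d_{C^c}\|_1=1-p=o(1).$$
Since $\|d\|_\infty\le w/k$, we have $k\|d\|^2\le w(a+m)$.

Put $\tilde Q=(\sqrt k/\ell)Q$ and $F_0=F(x^0)=\theta-R+o(1)>0$. Then
$$F(x)=w^2F_0+2w\,d^\top\tilde Qx^0+d^\top\tilde Qd.$$
Since $w+e^\top d=1$, we may subtract $F_0=F_0(w+e^\top d)^2$ and obtain
$$F(x)-F_0\le2w\,d^\top(\tilde Qx^0-F_0e)+d^\top\tilde Qd .$$
By (3), the entries of $\tilde Qx^0-F_0e$ are at least $R-\sqrt\alpha-o(1)$ on $C$. By (4), they are at most $1-\theta+R+o(1)$ outside $C$. By Lemma 1,
$$d^\top\tilde Qd\le\theta a^2+3m\sqrt{w(a+m)}+6w(a+m)/\ell=o(1)\,(a+m).$$
Altogether,
$$0\le F(x)-F_0\le-2a\,(R-\sqrt\alpha-o(1))-2m\,(\theta-R-1-o(1)).$$
Hence $a=m=0$, that is, $x=x^0$.

For the last assertion, note that $\gamma\ge\sqrt\alpha$ and $3\gamma\ge1$ are both equivalent to $\alpha\le1/9$. Therefore
$$\max\{\sqrt\alpha,\gamma\}+\max\{1,3\gamma\}=\max\{1+\sqrt\alpha,\,4\gamma\}=\theta_{\rm ex}.$$
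As $3\gamma(\gamma/R)^{1/3}\le3\gamma$ for $R\ge\gamma$, the claim follows. □

**Remark 4.** Problem (2) equals $\max\{x^\top Qx-\Gamma t^2: x\in\Delta^n,\ x\le te,\ 0\le t\le1\}$. This is a linearly constrained quadratic problem. By Burer's theorem [9] it has an exact completely positive reformulation of order $O(n)$, which is different from the relaxation considered in [8].

## 6 The cardinality of robust dominant sets

We turn to the growth of communities with the radius, observed in [8]. To isolate the effect of the radius, we take $Q=G$ to be a GOE matrix, including its random diagonal, with no planted community.

**Theorem 10. (Quadratic growth).** *Let $Q=G$, $\rho/\sqrt{\log n}\to\infty$ and $\rho/\sqrt n\to0$. Put $\Lambda=\log(n/\rho^2)$. W.h.p. the optimal value of (1) is $(2+o(1))\Lambda/\rho$, and every maximizer $x$ satisfies*
$$\|x\|^2=(2+o(1))\frac{\Lambda}{\rho^2}\qquad\text{and}\qquad\frac{\rho^2}{5}\le|\sigma(x)|\le(1+o(1))\frac{\rho^2}{4}.$$

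*Proof. Step 1: value and norm.* Let $v(\rho)$ be the optimal value. Apply Lemma 1 with $C=\emptyset$ and $k=\rho^2/\Lambda\to\infty$. Then $t^2=(2+o(1))\Lambda$, and
$$v(\rho)\le\max_{s\ge0}\big(2ts-(\rho-5\sqrt k)s^2\big)=(2+o(1))\Lambda/\rho .$$
Lemma 2 with $K=\lceil\rho^2\rceil$ and $s=\sqrt{2\Lambda}/\rho$ gives the matching lower bound.

A maximizer satisfies $v(\rho')\ge v(\rho)-(\rho'-\rho)\|x\|^2$ for all $\rho'$. Taking $\rho'=(1\pm\varepsilon)\rho$ and then $\varepsilon\to0$ yields the claim on $\|x\|^2$.

*Step 2: upper bound on the support.* By the second-order condition, $G_{\sigma(x)}$ has at most one eigenvalue above $\rho$. By interlacing, the same holds for $G_T$ whenever $T\subseteq\sigma(x)$. Fix $\varepsilon>0$, and put
$$K=\lceil(1+\varepsilon)^2\rho^2/4\rceil,\qquad f(z)=\min\{1,(z-2/(1+\varepsilon))_+\}.$$
Every $K$-subset $T$ of $\sigma(x)$ then satisfies $\operatorname{Tr}f(G_T/\sqrt K)\le1$.

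For a fixed $T$, this trace is 1-Lipschitz in $G_T$, and its mean is at least $c_\varepsilon K$ by Wigner's theorem. So the inequality has probability $\exp(-\Omega(K^2))$. There are at most $n^K$ sets $T$, and $K\gg\log n$. Hence w.h.p. $|\sigma(x)|<K$.

*Step 3: counting stationary points.* Let $x$ be a maximizer with value $\lambda>0$ and support $S$, and put $K=|S|$ and $y=x_S/\lambda$. By (10),
$$(G_S-\rho I)y=e,\qquad \sum_{i\in S}g_{ji}y_i\le1\quad(j\notin S). \tag{12}$$
For $y\in\mathbb R^S\setminus\{0\}$ put $\tau=1/\|y\|$ and $\kappa=\tau^2e^\top y/\rho$. By Step 1, there is a deterministic $\varepsilon_n\to0$ such that w.h.p. every maximizer gives a point of
$$\mathcal Y_S=\{y>0:\ |\tau^2/(2\Lambda)-1|<\varepsilon_n,\ |\kappa-1|<\varepsilon_n\}.$$
Let $Z_K$ count the pairs $(S,y)$ with $|S|=K$ and $y\in\mathcal Y_S$ that satisfy (12). It suffices to show that $\sum_{K\le\rho^2/5}\mathbb EZ_K\to0$. The estimates below are uniform in $1\le K\le\rho^2/5$.

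Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given $G_S$ and a solution $y$ of the equation in (12), the inequalities hold with probability $\Phi(\tau)^{n-K}$. The Kac–Rice formula [3, Chapter 6] therefore gives
$$\mathbb EZ_K=\binom nK\int_{\mathcal Y_S}D(y)\,\pi(y)\,\Phi(\tau)^{n-K}\,dy. \tag{13}$$
Here $\pi(y)$ is the density of $G_Sy$ at $\rho y+e$, and
$$D(y)=\mathbb E\big[\,|\det(G_S-\rho I)|\ \big|\ G_Sy=\rho y+e\,\big].$$

Since $G_Sy\sim N(0,\|y\|^2I+yy^\top)$, direct calculation gives
$$\pi(y)=2^{-1/2}(\tau\varphi(\tau))^K\exp\Big(\frac{\kappa^2-2\kappa-1}{4}\rho^2\Big)=(\tau\varphi(\tau))^K\exp\big(-\rho^2/2+o(\rho^2)\big).$$
Mills' inequality says $\tau\varphi(\tau)\le(1+\tau^2)(1-\Phi(\tau))$, and a binomial probability is at most one. So
$$\binom nK(\tau\varphi(\tau))^K\Phi(\tau)^{n-K}\le(1+\tau^2)^K=\big((2+o(1))\Lambda\big)^K .$$
On $\mathcal Y_S$ we have $e^\top y\le(1+o(1))\rho/(2\Lambda)$. Its volume is thus at most $\big((1+o(1))\rho/(2\Lambda)\big)^K/K!$. In (13) the powers of $\Lambda$ cancel, and we are left with
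$$\mathbb EZ_K\le\frac{\rho^K}{K!}\,\exp\big(-\rho^2/2+o(\rho^2)\big)\,\sup_{\mathcal Y_S}D. \tag{14}$$

*Step 4: the determinant.* Use an orthonormal basis whose first vector is $\tau y$. Under the conditioning, the first column of $G_S-\rho I$ has norm $\tau\sqrt K$. The complementary block is $G'-\rho I$, where $G'$ is a GOE matrix of order $K-1$.

Fix $\eta\in(0,1)$. Adding $\mathrm i\eta\rho I$ to a real symmetric matrix increases the modulus of its determinant. Taking a Schur complement afterwards gives
$$|\det(G_S-\rho I)|\le\Big(\tau\sqrt K+\eta\rho+\frac{\tau^2K}{\eta\rho}\Big)\,\rho^{K-1}\exp\operatorname{Tr}f_\eta(G'/\rho),$$
where $f_\eta(z)=\frac12\log((1-z)^2+\eta^2)$.

The first factor is $n^{O(1)}=\exp(o(\rho^2))$. The trace is $O_\eta(1)$-Lipschitz in $G'$, since $K\le\rho^2$. So its exponential moment is at most $\exp(\mathbb E\operatorname{Tr}f_\eta(G'/\rho)+O_\eta(1))$. Put $u=K/\rho^2\le1/5$, and let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. Wigner's theorem gives
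$$\sup_{\mathcal Y_S}D\le\rho^K\exp\Big(\rho^2\Big[u\int f_\eta(\sqrt u\,z)\,\mathrm{sc}(dz)+o(1)\Big]\Big).$$
This is uniform in $K$, because orders $K=o(\rho^2)$ contribute only $o(\rho^2)$ to the mean of the trace.

Since $2\sqrt u<0.9$, the integral converges as $\eta\to0$, uniformly in $u$, to
$$\int\log(1-\sqrt u\,z)\,\mathrm{sc}(dz)\le-\frac u2-\frac{u^2}2 .$$
Here we expanded the logarithm: the odd moments of $\mathrm{sc}$ vanish, and the second and fourth are $1$ and $2$. With $\log K!\ge K\log K-K$, inequality (14) becomes
$$\rho^{-2}\log\mathbb EZ_K\le-\frac12+u\Big(1+\log\frac1u\Big)-\frac{u^2}2-\frac{u^3}2+o(1).$$
The function of $u$ on the right is increasing on $(0,1/5]$. At $u=1/5$ it equals $(1+\log5)/5-0.524<-0.002$. Hence $\sum_{K\le\rho^2/5}\mathbb EZ_K\le\rho^2\exp(-\rho^2/1000)$ for large $n$, which tends to zero. □

**Remark 5.** A large robust dominant set is thus no evidence of a community by itself. The weights are more informative. In Theorem 10 the product $|\sigma(x)|\,\|x\|^2$ is of order $\Lambda\to\infty$, whereas it tends to one in the recovery region of Theorem 7(a).

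## 7 Conclusions

In the Gaussian planted model, the uncertainty set decides whether the RStQP finds the community. The nominal problem does not recover it exactly for any fixed $\theta$. A tuned Frobenius ball is optimal for exact recovery precisely when $\alpha\ge(3-\sqrt5)/2$. For smaller communities, stars in the noise prevent every deterministic invariant reducible set from being optimal, while a tuned budget set remains optimal. On pure GOE noise, the optimal community has order $\rho^2$ members for $\sqrt{\log n}\ll\rho\ll\sqrt n$.

We have not closed the gap between the constants $1/5$ and $1/4$ in Theorem 10; the prediction of [5] suggests $1/4$. Uncertainty sets that are not invariant or that depend on the data, non-Gaussian similarities, and the performance of local methods are also left open.
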